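\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\va{{\bm a}}\def\vb{{\bm b}}\def\vd{{\bm d}}\def\ve{{\bm e}}
\def\vn{{\bm n}}\def\vp{{\bm p}}\def\vq{{\bm q}}\def\vu{{\bm u}}
\def\vv{{\bm v}}\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}
\def\vl{{\bm\lambda}}\def\vze{{\bm\zeta}}\def\vo{{\bm 0}}
\def\mC{{\bm C}}\def\mH{{\bm H}}

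\title{The Exact Last-Iterate Rate of ACVI\\ on $\xi$-Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case last-iterate rate of ACVI, the ADMM-based interior-point method for constrained variational inequalities. For $\xi$-monotone operators, Yang, Jordan and Chavdarova bounded the distance to the solution after $K$ steps by $\mathcal O(K^{-1/\xi})$ for the average iterate, but only by $\mathcal O(K^{-1/(2\xi)})$ for the last one. We show that for Lipschitz operators the last-iterate exponent is optimal \emph{if and only if $\xi\ge4$}, and that for $2\le\xi\le4$ the exact rate is $\Theta(K^{-2/\xi^2})$. More generally, for $\nu$-H\"older operators and $\alpha=\max\{1/2,(1+\nu)/\xi\}$, \textit{(i)} the worst-case distance is $\Theta(K^{-\alpha/\xi})$, and \textit{(ii)} the worst-case gap function is $\Theta(K^{-\alpha})$. The lower bounds are attained by convex-concave zero-sum games in dimension $\mathcal O(\log K)$. In particular, on strongly monotone games with a continuous operator, ADMM can be as slow as $K^{-1/4}$. For gradient fields, in contrast, we prove that the last iterate attains the rate $\Theta(K^{-1/\xi})$ of the average, for every $\xi\ge2$ and every fixed penalty parameter.
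\end{abstract}

\section{Introduction}

Let $\cC\subset\R^n$ be a compact convex set given by inequalities and linear equalities, and let $F$ be a continuous operator. This paper concerns the constrained variational inequality
\begin{equation}\tag{cVI}\label{eq:cvi}
\text{find }\vx^\star\in\cC\quad\text{s.t.}\quad\ip{F(\vx^\star)}{\vx-\vx^\star}\ge0\quad\forall\vx\in\cC .
\end{equation}
The ACVI method of \citet{yang2023} solves \eqref{eq:cvi} by applying the alternating direction method of multipliers (ADMM) to a barrier problem. One subproblem handles $F$ and the equalities, and the other handles the inequalities.

The first rate proved for ACVI concerns $\xi$-monotone operators, which satisfy $\ip{F(\vx)-F(\vx')}{\vx-\vx'}\ge c\norm{\vx-\vx'}^\xi$. After $K$ steps, the average iterate is within $\mathcal O(K^{-1/\xi})$ of $\vx^\star$ and the last iterate is within $\mathcal O(K^{-1/(2\xi)})$ \citep[Theorem~2]{yang2023}. The guarantee for the last iterate thus requires the square of the number of steps, and assuming $F$ Lipschitz does not change its exponent. The same discrepancy appears for Douglas--Rachford splitting of strongly convex functions, where \citet[\S2]{davis2017} left open whether it can be removed.

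The usual lower bounds for last iterates do not decide the matter. They are slow rotations, along which the distance to the solution has the same order at a constant fraction of all steps. Under $\xi$-monotonicity, $\sum_k\norm{\vx_k-\vx^\star}^\xi$ is bounded, so such a trajectory gives nothing slower than $K^{-1/\xi}$. A slower example must stay near the solution for most of the run and then move away from it. This leads to the following question:
\begin{center}
\emph{How far can the exponent $1/(2\xi)$ be improved, and which properties of $F$ determine the answer?}
\end{center}

We answer it for every $\xi\ge2$ and every H\"older exponent $\nu\in[0,1]$ of $F$. Throughout, we write
\begin{equation}\tag{EXP}\label{eq:exp}
\gamma\triangleq\frac{1+\nu}{\xi},\qquad\alpha\triangleq\max\Big\{\frac12,\gamma\Big\}.
\end{equation}
Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
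\item We construct convex-concave zero-sum games on which the last iterate has distance $\Omega(K^{-\alpha/\xi})$ and gap $\Omega(K^{-\alpha})$ (Theorem~\ref{thm:lower}). Hence $1/(2\xi)$ cannot be improved for continuous operators, and for $\xi\ge4$ it cannot be improved for Lipschitz operators either.
\item We prove matching upper bounds (Theorem~\ref{thm:upper}). For $\xi<2(1+\nu)$ they improve both the distance bound of \citet{yang2023} and the $\mathcal O(K^{-1/2})$ gap bound of \citet{chavdarova2024}.
\item We prove that if $F$ is a gradient, the last iterate converges at the rate $K^{-1/\xi}$, and that no averaging of the iterates does better (Theorem~\ref{thm:grad}). The loss in the exponent therefore arises in passing from minimization to games.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$\xi$-monotone operator & distance, last & gap, last & distance, average\\
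\midrule
previous upper bounds & $1/(2\xi)$ & $1/2$ & $1/\xi$\\
\midrule
continuous ($\nu=0$) & $1/(2\xi)$ & $1/2$ & $1/\xi$\\
Lipschitz, $\xi\ge4$ & $1/(2\xi)$ & $1/2$ & $1/\xi$\\
Lipschitz, $2\le\xi\le4$ & $2/\xi^2$ & $2/\xi$ & $1/\xi$\\
gradient field, any $\nu$ & $1/\xi$ & not studied & $1/\xi$\\
\bottomrule
\end{tabular}
\caption{Exponents of $1/K$ for ACVI with a fixed penalty and a small barrier weight. The last four rows are exact in the worst case over constraints and dimension.}\label{tab}
\end{table}

\section{Related Work}

\noindent\textbf{ACVI.}
\citet{yang2023} prove their last-iterate bound under star-$\xi$-monotonicity, which only requires the defining inequality for $\vx'=\vx^\star$. \citet{chavdarova2024} obtain an $\mathcal O(K^{-1/2})$ last-iterate gap for monotone operators. They also introduce P-ACVI, which replaces the barrier by a projection. Our results cover both methods.

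\smallskip\noindent\textbf{Splitting under strong monotonicity.}
The inner loop of ACVI is Douglas--Rachford splitting. This method converges linearly when one operator is strongly monotone and one is Lipschitz \citep{lions1979,giselsson2017,moursi2019}. These results give no uniform rate for ACVI: one of its operators contains the normal cone of the equality constraints, and the other is a barrier gradient. For a strongly convex function, \citet[Theorem~2.1]{davis2017} prove the distance rates $o(K^{-1/2})$ for the best iterate and $o(K^{-1/4})$ for the last. Faster last-iterate rates for ADMM are known when the penalty is small relative to the strong convexity constant \citep{davis2017,zamani2024}, and \citet{liu2026} enlarge the admissible step sizes in the dual setting of one smooth term. These are results on minimization with $\xi=2$. Varying the penalty can accelerate strongly monotone problems \citep{bot2019}; we keep it fixed, as ACVI does.

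\smallskip\noindent\textbf{Last-iterate lower bounds.}
Slow rotations give the residual rate $K^{-1/2}$ for the proximal point method \citep{brezis1978,gu2020} and for extragradient \citep{golowich2020}. Nearly parallel subspaces give the same rate for Douglas--Rachford splitting and ADMM \citep{davis2016,chen2026}. These bounds concern merely monotone problems. Our construction uses both devices, and adds a mechanism that turns a long rotation of the multiplier into a late excursion of the primal variable.

\smallskip\noindent\textbf{Proof techniques.}
The basic inequalities in App.~\ref{app:background} are standard for ADMM \citep{he2015,davis2016,yang2023}. The dyadic estimate behind Theorem~\ref{thm:upper} is a discrete form of the inequality of \citet{young1936}; see \citet{friz2022} for versions in Besov spaces. The proof of Theorem~\ref{thm:grad} uses earlier iterates as comparison points, as in \citet{shamir2013}.

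\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
We write $\Delta\vy_k\triangleq\vy_k-\vy_{k-1}$, and likewise for other sequences. We identify $\CC^J$ with $\R^{2J}$, and $\ip{\cdot}{\cdot}$ is always the real inner product, so $\ip{\vq}{\ii\vq}=0$. The constraint set is $\cC=\cC_\le\cap\cC_=$, where
\[
\cC_\le\triangleq\{\vx:\varphi_i(\vx)\le0,\ i\in[m]\},\qquad\cC_=\triangleq\{\vx:\mC\vx=\vd\},
\]
and each $\varphi_i$ is convex and continuously differentiable. We assume that $\cC$ is compact with diameter $D$, and that some point of $\cC_=$ satisfies all inequalities strictly. We put $\cW\triangleq\ker\mC$.

\begin{definition}[$\xi$-monotonicity and H\"older continuity]
An operator $F$ is $\xi$-monotone with constant $c>0$ on a set if $\ip{F(\vx)-F(\vx')}{\vx-\vx'}\ge c\norm{\vx-\vx'}^\xi$ for all $\vx,\vx'$ in the set. It is $(\nu,L)$-H\"older on the set if $\norm{F(\vx)-F(\vx')}\le L\norm{\vx-\vx'}^\nu$ for all $\vx\ne\vx'$ in the set.
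\end{definition}

Subdividing a segment shows that $\xi<2$ is impossible on a convex set with more than one point, so we take $\xi\ge2$. The case $\nu=1$ is Lipschitz continuity, and $\nu=0$ only bounds the oscillation of $F$.

\begin{definition}[gap function]
$\cG(\vx,\cC)\triangleq\max_{\vx'\in\cC}\ip{F(\vx)}{\vx-\vx'}$.
\end{definition}

\subsection{The ACVI iteration}

For a barrier weight $\mu>0$ let $g_\mu\triangleq-\mu\sum_i\log(-\varphi_i)$, and let $g_0$ be the indicator function of $\cC_\le$. Dividing $F$, $\mu$ and the multiplier by the penalty $\beta>0$ reduces ACVI to the case $\beta=1$. We use this normalization, so our results hold for every fixed penalty. A step of ACVI is then
\begin{equation}\tag{ACVI}\label{eq:acvi}
\begin{aligned}
&\vx_k\in\cC_=\quad\text{solves}\quad F(\vx_k)+\vl_{k-1}+\vx_k-\vy_{k-1}\in\cW^\perp,\\
&\vy_k=\arg\min_{\vy}\ g_\mu(\vy)+\tfrac12\norm{\vy-\vx_k-\vl_{k-1}}^2,\\
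&\vl_k=\vl_{k-1}+\vx_k-\vy_k .
\end{aligned}
\end{equation}
The first line has a unique solution \citep[Theorem~1]{yang2023}. The inner loop keeps $\mu$ fixed, the outer loop decreases it, and $\mu=0$ gives P-ACVI. As in the rates of \citet{yang2023}, $K$ counts inner steps and the regime of interest is that of small $\mu$.

A \emph{stationary pair} $(\vx^\mu,\vl^\mu)$ satisfies
\begin{equation}\tag{KKT}\label{eq:kkt}
\vx^\mu\in\cC_=,\qquad F(\vx^\mu)+\vl^\mu\in\cW^\perp,\qquad\vl^\mu\in\partial g_\mu(\vx^\mu).
\end{equation}
For $\mu=0$ we denote it by $(\vx^\star,\vl^\star)$, and $\vx^\star$ solves \eqref{eq:cvi}. See App.~\ref{app:background} for existence.

\begin{asmp}[problem class]\label{asm}
$F$ is continuous and $\xi$-monotone with constant $c$ on $\cC_=$. For some stationary pair, $\norm{\vy_0-\vx^\mu}^2+\norm{\vl_0-\vl^\mu}^2\le R^2$, and $F$ is $(\nu,L)$-H\"older on $\{\vx\in\cC_=:\norm{\vx-\vx^\mu}\le2R\}$.
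\end{asmp}

All iterates $\vx_k$ lie in this ball. The H\"older condition is local because, except for $(\xi,\nu)=(2,1)$, the two conditions cannot both hold on a whole line. Comparing them on a diameter of the ball gives $L\ge c(4R)^{\xi-1-\nu}$ whenever $\cW\ne\{\vo\}$. The lower bounds require this necessary condition with a larger constant:
\begin{equation}\label{eq:L}
L\ge56^\xi\,c\,R^{\xi-1-\nu}.
\end{equation}
Constants denoted by $C$, constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$, and the meaning of ``large $K$'' depend only on $(\xi,\nu,c,L,R)$. They do not depend on the dimension, the constraints, or $\mu$.

\section{Exact Rates for ACVI}

\subsection{Deriving the hard instances}\label{sec:derive}

We first choose constraints on which ACVI reduces to a simpler recursion. The variable is
\[
\vx=(\vp,\vq,w,h)\in\CC^J\times\CC^J\times\CC\times\CC .
\]
Its real part belongs to the minimizing player and its imaginary part to the maximizing player. Let $\mH=\operatorname{diag}(\eta_1,\dots,\eta_J)$ with $0<\eta_j\le1$. On the real part, and separately on the imaginary part, we impose
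\begin{equation}\tag{CS}\label{eq:cs}
\vp=\mH\vq,\qquad\pm\sqrt J\,p_j\le h\quad(j\in[J]),\qquad\norm{(\vp,\vq,w,h)}^2\le4R^2 .
\end{equation}
Thus $n=4J+4$, $m=4J+2$ and $D\le6R$. For a complex vector or scalar $\va$, define the regularizer
\[
U(\va)\triangleq\frac{c_1}{\xi}\big(\norm{\re\va}^\xi+\norm{\im\va}^\xi\big),\qquad c_1\triangleq7^\xi c .
\]
Given a monotone map $A=(A_q,A_w)$ on $\CC^J\times\CC$, we set
\begin{align}
F(\vp,\vq,w,h)&\triangleq\big(\vo,\ A_q(\vq,w)+\nabla U(\vq),\ A_w(\vq,w)+\nabla U(w),\ (1+\ii)R+\nabla U(h)\big),\label{eq:F}\\
\cM(\va,\vq,w)&\triangleq\big(-\mH\vq,\ \mH\va+A_q(\vq,w)+\nabla U(\vq),\ A_w(\vq,w)+\nabla U(w)\big).\label{eq:M}
\end{align}
The next lemma says that on this problem ACVI becomes the proximal point method for $\cM$, with $\va$ in the role of the multiplier.

\begin{lm}[embedding]\label{lm:embed}
Assume \eqref{eq:L}. Let $A$ be continuous, monotone and $(\nu,L/2)$-H\"older, with $A(\vo)=\vo$. Let $\vze_k=(\va_k,\vq_k,w_k)$ satisfy $\norm{\vze_0}\le R/2$ and
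\begin{equation}\tag{PP}\label{eq:pp}
\vze_k+\cM(\vze_k)=\vze_{k-1}.
\end{equation}
Start ACVI on \eqref{eq:cs} and \eqref{eq:F} from $\vy_0=(\vo,\vq_0,w_0,0)$ and $\vl_0=(\va_0,\vo,0,-(1+\ii)R)$. Then:
\begin{enumerate}
\item $\vx^\star=\vo$. For all small $\mu\ge0$, Assumption~\ref{asm} holds and $\norm{\vl^\mu}\le2R$.
\item For $\mu=0$ and $k\ge1$, we have $\vx_k=(\mH\vq_k,\vq_k,w_k,0)$ and $\cG(\vx_k,\cC)\ge c\norm{\vx_k}^\xi$.
\item If the steps use arbitrary weights in $[0,\bar\mu]$, then as $\bar\mu\to0$ each $\vx_k$ tends to its value in part~2, uniformly over the weights.
\end{enumerate}
\end{lm}

We explain the choice of $A$ informally; the proof is in App.~\ref{app:lower}. The bound on $\sum_k\norm{\vx_k}^\xi$ allows $\vq$ to keep a size $s\approx K^{-1/\xi}$ for $K$ steps. On a ball of that radius, a H\"older operator can act as the rotation $-\ii\omega\vq$ with $\omega\lesssim s^{\nu-1}$. Through the equality constraint, this rotation drives a multiplier of \emph{constant} size at angular speed $\theta\approx\omega s^2\lesssim K^{-\gamma}$. Each implicit step shrinks the orbit by a fraction of order $\theta^2$, so we also need $\theta\lesssim K^{-1/2}$. The fastest rotation that survives $K$ steps thus has $\theta\approx K^{-\alpha}$.

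We superpose $J=\mathcal O(\log K)$ such rotations, with frequencies chosen so that they align only during the last $\mathcal O(1/\theta)$ steps. A convex term that is inactive until then pushes the coordinate $w$ away from zero. An excursion this short can have height $\varepsilon$ with $\varepsilon^\xi/\theta\approx1$, that is, $\varepsilon\approx K^{-\alpha/\xi}$.

\subsection{Convergence Analysis}

We fix $\xi\ge2$, $\nu\in[0,1]$ and $c,L,R>0$, and take $\alpha$ from \eqref{eq:exp}. All proofs are in App.~\ref{app:proofs}.

\begin{thm}[Last-iterate lower bound]\label{thm:lower}
Assume \eqref{eq:L}. For every large $K$ there are a convex-concave zero-sum game with $n,m=\mathcal O(\log K)$ and $D\le6R$, a starting point, and a number $\bar\mu>0$ with the following properties. For all $\mu\in[0,\bar\mu]$, Assumption~\ref{asm} holds and $\norm{\vl^\mu}\le2R$. After $K$ steps of \eqref{eq:acvi} with any barrier weights in $[0,\bar\mu]$,
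\[
\norm{\vx_K-\vx^\star}\gtrsim K^{-\alpha/\xi}\qquad\text{and}\qquad\cG(\vx_K,\cC)\gtrsim K^{-\alpha}.
\]
\end{thm}

\begin{rmk}
The weights may change from step to step, so the bound covers every division of the $K$ steps into inner and outer loops. The quantities $R$, $\norm{\vl^\star}$ and $D$, which enter the explicit bounds of \citet[App.~B.3]{yang2023}, stay bounded as $K$ grows. One can also make $F$ globally H\"older, by continuing the profile $t^\xi$ in $U$ affinely beyond $t=4R$. This leaves $F$ unchanged on the ball of radius $4R$, which contains $\cC$ and the iterates.
\end{rmk}

\begin{thm}[Last-iterate upper bound]\label{thm:upper}
Under Assumption~\ref{asm}, for any fixed $\mu\ge0$ and all $K\ge2$:
\begin{enumerate}
\item $\norm{\vx_K-\vx^\star}\le CK^{-\alpha/\xi}+(m\mu/c)^{1/\xi}$.
\item $\norm{\vx_K-\vy_K}\le CK^{-\alpha}$ and $\cG(\vx_K,\cC)\le C(\norm{\vl^\mu}+D+R)K^{-\alpha}+m\mu$.
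\end{enumerate}
\end{thm}

\begin{rmk}
For $\mu\le1/(mK)$ the barrier terms are absorbed, and Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to constant factors. The new case of Theorem~\ref{thm:upper} is $\gamma>1/2$. Its proof shows that, in an averaged sense, $k\mapsto\vx_k$ has H\"older regularity $2/\xi$ and $k\mapsto F(\vx_k)$ has regularity $2\nu/\xi$. Young's argument controls $\sum_k\ip{\vx_k}{F(\vx_k)-F(\vx_{k-1})}$ when these add up to more than one. For $\nu=1$ this is the condition $\xi<4$.
\end{rmk}

\begin{thm}[Gradient fields and averaged iterates]\label{thm:grad}\leavevmode
\begin{enumerate}
\item If Assumption~\ref{asm} holds and $F=\nabla f$, then for any fixed $\mu\ge0$ and all $K\ge1$,
\[
\norm{\vx_K-\vx^\star}\le CK^{-1/\xi}+(m\mu/c)^{1/\xi},
\]
where $C$ depends only on $(\xi,c,R)$.
\item Assume \eqref{eq:L}. For every large $K$ there are an instance with $F=\nabla f$ and $n=8$, and a number $\bar\mu>0$, such that Assumption~\ref{asm} holds for all $\mu\in[0,\bar\mu]$. For any weights in $[0,\bar\mu]$, every convex combination $\hat\vx$ of $\vx_1,\dots,\vx_K$ satisfies $\norm{\hat\vx-\vx^\star}\gtrsim K^{-1/\xi}$.
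\end{enumerate}
\end{thm}

\begin{rmk}
Part~2 shows that the average-iterate rate of \citet{yang2023} is optimal for all $\xi$ and $\nu$. Since $\alpha<1$ unless $(\xi,\nu)=(2,1)$, strongly monotone Lipschitz operators form the only class in this family for which the last iterate is as fast on games as on minimization problems.
\end{rmk}

\section{Conclusion}

The last-iterate exponent $1/(2\xi)$ of ACVI can be improved to $\max\{1/(2\xi),(1+\nu)/\xi^2\}$ for $\nu$-H\"older $\xi$-monotone operators, to $1/\xi$ for gradient fields, and no further. These are worst-case rates for a fixed penalty. The hard instance depends on $K$, has dimension $\mathcal O(\log K)$, and uses equality constraints. We do not determine the asymptotic rate on one fixed instance, or the worst case for games in a fixed dimension. For $\xi<2(1+\nu)$, our upper bound uses $\xi$-monotonicity between pairs of iterates, so the exact rate under the weaker star condition remains open in that range.

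\appendix

\section{Background: Additional Details}\label{app:background}

The facts in this section are known. We include the short arguments in the form used later.

\subsection{The barrier}

By strict feasibility, the sum of $F$, the normal cone of $\cC_=$, and $\partial g_\mu$ is maximal monotone \citep{rockafellar1970}. Its domain is bounded, so it has a zero. This gives a stationary pair for every $\mu\ge0$.

For $\vl\in\partial g_\mu(\vy)$ and $\vy'\in\cC_\le$ we have
\begin{equation}\label{eq:barrier}
\ip{\vl}{\vy'-\vy}\le m\mu .
\end{equation}
For $\mu=0$ this defines the normal cone. For $\mu>0$, convexity bounds the left side by $\mu\sum_i(\varphi_i(\vy')-\varphi_i(\vy))/(-\varphi_i(\vy))\le m\mu$. With \eqref{eq:cvi} and \eqref{eq:kkt}, it follows that
\begin{equation}\label{eq:path}
c\norm{\vx^\mu-\vx^\star}^\xi\le\ip{F(\vx^\mu)}{\vx^\mu-\vx^\star}=\ip{\vl^\mu}{\vx^\star-\vx^\mu}\le m\mu .
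\end{equation}
Next, let $\vy=\operatorname{prox}_{g_\mu}(\vz)$ and $\vy'=\operatorname{prox}_{g_0}(\vz)$. Adding $\ip{\vz-\vy}{\vy'-\vy}\le m\mu$ and $\ip{\vz-\vy'}{\vy-\vy'}\le0$ gives
\begin{equation}\label{eq:prox}
\norm{\operatorname{prox}_{g_\mu}(\vz)-\operatorname{prox}_{g_0}(\vz)}^2\le m\mu\qquad\text{for all }\vz .
\end{equation}

\subsection{Basic inequalities for the inner loop}\label{app:basic}

Fix $\mu$, let Assumption~\ref{asm} hold, and translate so that $\vx^\mu=\vo$. Put
\[
\vv_k\triangleq\vl_k-\vl^\mu,\qquad\vz_k\triangleq(\vy_k,\vv_k),\qquad r_k\triangleq\norm{\Delta\vz_k},\qquad F_k\triangleq F(\vx_k)-F(\vo).
\]
Let $g(\vy)\triangleq g_\mu(\vy)-g_\mu(\vo)-\ip{\vl^\mu}{\vy}$, so that $g\ge0=g(\vo)$. Subtracting \eqref{eq:kkt} from \eqref{eq:acvi} gives, for $k\ge1$,
\begin{equation}\label{eq:opt}
\vx_k=\vy_k+\Delta\vv_k\in\cW,\qquad\vu_k\triangleq-\vv_k-\Delta\vy_k\in F_k+\cW^\perp,\qquad\vv_k\in\partial g(\vy_k).
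\end{equation}
Expanding the squares shows that
\begin{equation}\label{eq:id}
\norm{\vz_{k-1}}^2-\norm{\vz_k}^2=\norm{\Delta\vy_k+\Delta\vv_k}^2+2\ip{\vu_k}{\vx_k}+2\ip{\vv_k}{\vy_k}.
\end{equation}
This identity holds for any sequence $(\vy_k,\vv_k)$, with $\vx_k$ and $\vu_k$ given by the linear formulas in \eqref{eq:opt}.

\begin{lm}\label{lm:basic}
Let $j,\ell\ge1$.
\begin{enumerate}
\item[(a)] For $k\ge1$ we have $\norm{\vz_k}\le R$, $\norm{\vx_k}\le2R$, $\ip{\vu_k}{\vx_k}\ge c\norm{\vx_k}^\xi$ and $\ip{\vv_k}{\vy_k}\ge0$. For $k\ge2$ we have $r_k\le\norm{\Delta\vy_k+\Delta\vv_k}$. Moreover,
\[
\sum_{k\ge2}r_k^2+2\sum_{k\ge1}\big(\ip{\vu_k}{\vx_k}+\ip{\vv_k}{\vy_k}\big)\le R^2 .
\]
\item[(b)] $c\sum_{k=j+1}^{j+\ell}\norm{\vx_k}^\xi\le R\norm{\vz_{j+\ell}-\vz_j}$.
\item[(c)] The sequence $k\mapsto\norm{\vz_{k+\ell}-\vz_k}$ is nonincreasing. In particular, so is $r_k$, and $r_k\le R/\sqrt{k-1}$ for $k\ge2$. Moreover,
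\[
2c\sum_{k>j}\norm{\vx_{k+\ell}-\vx_k}^\xi\le\ell^2r_j^2 .
\]
\end{enumerate}
\end{lm}

\begin{proof}
(a) The bounds on the inner products follow from \eqref{eq:opt} and monotonicity. For $k\ge2$, monotonicity of $\partial g$ gives $\ip{\Delta\vy_k}{\Delta\vv_k}\ge0$, which is the bound on $r_k$. By \eqref{eq:id}, $\norm{\vz_k}$ is nonincreasing, and summing \eqref{eq:id} gives the displayed inequality. Finally, $\norm{\vx_k}\le\norm{\vx_k+\vu_k}=\norm{\vy_{k-1}-\vv_{k-1}}\le\sqrt2R$.

(b) Sum \eqref{eq:id} and use $\norm{\vz_j}^2-\norm{\vz_{j+\ell}}^2\le2R\norm{\vz_{j+\ell}-\vz_j}$.

(c) Apply \eqref{eq:id} to the sequence $\vz_{k+\ell}-\vz_k$. By monotonicity, the right side is at least $2c\norm{\vx_{k+\ell}-\vx_k}^\xi$. This proves the first claim, and (a) then bounds $r_k$. For the last claim, sum over $k>j$ and use $\norm{\vz_{j+\ell}-\vz_j}\le\ell r_j$.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

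\subsection{Proof of Lemma~\ref{lm:embed}: the embedding}

\noindent\textbf{Part 1.}
The point $(\vo,\vo,0,(1+\ii)R)$ is strictly feasible. On a real Euclidean space, $\vb\mapsto\norm{\vb}^{\xi-2}\vb$ is $\xi$-monotone with constant $2^{2-\xi}$. For $\vx,\vx'\in\cC_=$, let $t_1,\dots,t_6$ be the norms of the real and imaginary parts of $\vq-\vq'$, $w-w'$ and $h-h'$. Since $\norm{\mH}\le1$, we have $\norm{\vx-\vx'}^2\le2\sum_it_i^2$. Hence
\[
\ip{F(\vx)-F(\vx')}{\vx-\vx'}\ge c_12^{2-\xi}\sum_it_i^\xi\ge c_12^{2-\xi}6^{1-\xi/2}2^{-\xi/2}\norm{\vx-\vx'}^\xi\ge c\norm{\vx-\vx'}^\xi .
\]
On the ball $\norm{\vx}\le4R$, the terms $\nabla U$ together have Lipschitz constant at most $\xi c_1(4R)^{\xi-2}$. Their H\"older constant is therefore at most $\xi c_1(4R)^{\xi-2}(8R)^{1-\nu}\le L/2$, by \eqref{eq:L}. So $F$ is $(\nu,L)$-H\"older on this ball.

For real $(\vp,h)$ satisfying \eqref{eq:cs} and real $\va$ with $\norm{\va}\le R$, we have $\ip{\va}{\vp}\le R\sqrt J\max_j|p_j|\le Rh$. Applying this to both parts gives
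\begin{equation}\label{eq:normal}
\ip{(\va,\vo,0,-(1+\ii)R)}{\vy}\le0\qquad\text{for all }\vy\in\cC_\le\text{ and }\va\in\CC^J\text{ with }\norm{\va}\le R .
\end{equation}
Thus $\vx^\star=\vo$ and $\vl^\star=-F(\vo)=(\vo,\vo,0,-(1+\ii)R)$ form a stationary pair for $\mu=0$. Its distance from the starting point is $\norm{\vze_0}\le R/2$.

As $\mu\to0$, we have $\vx^\mu\to\vo$ by \eqref{eq:path}. The $(\vq,w)$-components of $\vl^\mu=\nabla g_\mu(\vx^\mu)$ come only from the two ball constraints. These are inactive at $\vo$, so those components tend to zero. Since $\mH$ is invertible, the condition $F(\vx^\mu)+\vl^\mu\in\cW^\perp$ determines the other components as continuous functions of these and of $\vx^\mu$. Hence $\vl^\mu\to\vl^\star$, which proves part~1.

\smallskip\noindent\textbf{Part 2.}
The map $\cM$ is continuous and monotone, and $\cM(\vo)=\vo$. So \eqref{eq:pp} is well defined and $\norm{\vze_k}\le R/2$. Take $\vx_k$ as in the statement, and put
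\[
\vy_k=(\vo,\vq_k,w_k,0),\qquad\vl_k=(\va_k,\vo,0,-(1+\ii)R).
\]
We verify the three lines of \eqref{eq:acvi}. The first component of \eqref{eq:pp} is $\va_k=\va_{k-1}+\mH\vq_k$, which gives the third line. We have $\vy_k\in\cC_\le$ and $\ip{\vl_k}{\vy_k}=0$, so by \eqref{eq:normal} the vector $\vl_k$ is normal to $\cC_\le$ at $\vy_k$. Since $\vx_k+\vl_{k-1}=\vy_k+\vl_k$, this gives the second line. The remaining components of \eqref{eq:pp} give the first line:
\[
F(\vx_k)+\vl_{k-1}+\vx_k-\vy_{k-1}=(\va_k,-\mH\va_k,0,0)\in\cW^\perp .
\]
Finally, $\ip{F(\vo)}{\vx_k}=0$, so $\cG(\vx_k,\cC)\ge\ip{F(\vx_k)}{\vx_k}\ge c\norm{\vx_k}^\xi$.

\smallskip\noindent\textbf{Part 3.}
By monotonicity, $\vx_k$ is a nonexpansive function of $\vy_{k-1}-\vl_{k-1}$. Proximal maps are also nonexpansive. The claim follows from \eqref{eq:prox} by induction on $k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: the lower bound}\label{app:lower}

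We need two lemmas. The first truncates a rotation while keeping it the operator of a convex-concave game.

\begin{lm}[bounded rotation]\label{lm:rot}
There is an absolute constant $C_0\ge1$ with the following property. For every $J$ there is a smooth convex-concave function $\Psi$ on $\R^J\times\R^J$ whose operator $T(\va+\ii\vb)\triangleq\nabla_\va\Psi-\ii\nabla_\vb\Psi$ satisfies
\[
T(\vq)=-\ii\vq\quad\text{for }\norm{\vq}\le3,\qquad\norm{T(\vq)-T(\vq')}\le C_0\min\{1,\norm{\vq-\vq'}\}\quad\text{for all }\vq,\vq' .
\]
\end{lm}

\begin{proof}
Fix a smooth function $\phi_0$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. Fix a smooth function $\phi_1$ that vanishes on $(-\infty,3]$, with $\phi_1''>0$ on $(3,6)$ and $\phi_1''=0$ on $[6,\infty)$. Put $\phi(\va)=\phi_0(\norm{\va})\va$.

The map $\phi$ and its first two derivatives are bounded in operator norm independently of $J$. Its second derivative vanishes outside the shell $4\le\norm{\va}\le5$. The Hessian of $\phi_1(\norm{\va})$ has eigenvalues $\phi_1''(\norm{\va})$ and $\phi_1'(\norm{\va})/\norm{\va}$. These are nonnegative and bounded, and they are bounded away from zero on the shell. Hence, for a large absolute constant $C_1$, the function
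\[
\Psi(\va,\vb)=\ip{\phi(\va)}{\phi(\vb)}+C_1\phi_1(\norm{\va})-C_1\phi_1(\norm{\vb})
\]
is convex in $\va$ and concave in $\vb$. Its gradient and Hessian are bounded by absolute constants. It equals $\ip{\va}{\vb}$ when $\norm{\va},\norm{\vb}\le3$, and there $T=\vb-\ii\va$.
\end{proof}

The second lemma provides frequencies that align only once.

\begin{lm}[frequencies]\label{lm:freq}
Let $0<\theta\le1/(2\sqrt K)$ and $J=\lceil512\log(2K)\rceil$. Then $|1+\ii u|^t\le2$ for $u\in[\theta,2\theta]$ and $0\le t\le K+1$. Moreover, there are $\theta_1,\dots,\theta_J\in[\theta,2\theta]$ such that $\sigma(t)\triangleq\frac1J\sum_j\re\,(1+\ii\theta_j)^t$ satisfies, for integers $t$,
\[
\sigma(t)\ge\tfrac34\quad\text{if }0\le t\le\tfrac1{10\theta},\qquad\sigma(t)\le\tfrac14\quad\text{if }\tfrac{32}{\theta}\le t\le K .
\]
\end{lm}

\begin{proof}
The first claim follows from $(1+1/K)^{(K+1)/2}\le2$. For $t\le1/(10\theta)$ and any choice of frequencies,
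\[
|(1+\ii\theta_j)^t-1|\le(1+2\theta)^t-1\le e^{1/5}-1<\tfrac14 .
\]
Now draw the $\theta_j$ independently and uniformly from $[\theta,2\theta]$. For $32/\theta\le t\le K$,
\[
\big|\mathbb E\,(1+\ii\theta_j)^t\big|=\frac{|(1+2\ii\theta)^{t+1}-(1+\ii\theta)^{t+1}|}{\theta(t+1)}\le\frac4{\theta t}\le\frac18 .
\]
The summands of $\sigma(t)$ lie in $[-2,2]$, so Hoeffding's inequality gives $\Pr[\sigma(t)>1/4]\le e^{-J/512}\le1/(2K)$. A union bound over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The case $(\xi,\nu)=(2,1)$ is treated at the end of App.~\ref{app:grad}. In all other cases $\alpha<1$. By Lemma~\ref{lm:embed} and continuity of the gap function, it suffices to choose $\mH$, $A$ and $\vze_0$ so that $F$ is the operator of a game and $|w_K|\gtrsim K^{-\alpha/\xi}$ in \eqref{eq:pp}.

\smallskip\noindent\textbf{Step 1: the instance.}
Put $\rho=R/8$ and $\delta=1/500$. Define $s>0$ by $c_1(2s)^\xi K=\delta^2\rho^2$, and set
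\begin{equation}\label{eq:par}
\theta=\min\Big\{\frac1{2\sqrt K},\ \frac s{2\rho},\ \frac{Ls^{1+\nu}}{4C_0\rho^2}\Big\},\qquad\omega=\frac{\theta\rho^2}{s^2},\qquad\kappa=\delta^2\rho^2\theta,\qquad\varepsilon=\Big(\frac\kappa{c_1}\Big)^{1/\xi}.
\end{equation}
Then $s\asymp K^{-1/\xi}$, $\theta\asymp K^{-\alpha}$ and $\varepsilon=2s(K\theta)^{1/\xi}\asymp K^{-\alpha/\xi}$. In particular $K\theta\to\infty$. We take $K$ large enough that $K\theta\ge32$ and $s\le\rho/2$. Then $\varepsilon\ge s$ and $2\theta\le\omega$.

Take $J$ and $\theta_j$ from Lemma~\ref{lm:freq}, and let $\eta_j=\sqrt{\theta_j(\omega+\theta_j)}$. Then
\begin{equation}\label{eq:H}
\norm{\mH}\le2\sqrt{\theta\omega}=\frac{2\omega s}\rho=\frac{2\theta\rho}s\le1 .
\end{equation}
Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,4t-1\}\}$. It vanishes for $t\le1/4$ and has slope one for $t\ge1/2$. With $\vn=J^{-1/2}(1,\dots,1)$, define
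\[
B(\vq,w)\triangleq\kappa\,\psi\Big(\frac{\ip{\vn}{\vq}}s-\frac{\re w}\varepsilon\Big),\qquad A(\vq,w)\triangleq\big(\omega s\,T(\vq/s),\,0\big)+\nabla B(\vq,w).
\]
The map $A$ is continuous and monotone, and $A(\vo)=\vo$. By Lemma~\ref{lm:rot} and \eqref{eq:par}, its first term has H\"older constant at most $C_0\omega s^{1-\nu}\le L/4$. The argument of $\psi$ has gradient of norm at most $2/s$. So at two points at distance $t$, the values of $\nabla B$ differ by at most
\[
\frac{2\kappa}s\min\Big\{1,\frac{8t}s\Big\}\le16\kappa s^{-1-\nu}t^\nu\le\frac L4t^\nu .
\]
Thus $A$ is $(\nu,L/2)$-H\"older.

The function $B$ depends only on real parts. Hence $F$ in \eqref{eq:F} is the operator of the convex-concave game with payoff
\[
\omega s^2\,\Psi\Big(\frac{\re\vq}s,\frac{\im\vq}s\Big)+B(\re\vq,\re w)+V(\re\vx)-V(\im\vx),
\]
where $V(\vp,\vq,w,h)\triangleq Rh+U(\vq)+U(w)+U(h)$ for real arguments.

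\smallskip\noindent\textbf{Step 2: a reference orbit.}
Write $\cM=\bar\cM+\nabla E$, where
\[
\bar\cM(\va,\vq,w)=\big(-\mH\vq,\ \mH\va+\omega sT(\vq/s),\ 0\big),\qquad E(\va,\vq,w)=U(\vq)+U(w)+B(\vq,w).
\]
The map $\bar\cM$ is monotone, and $E$ is convex and nonnegative. For $0\le k\le K$, define $\bar\vze_k=(\bar\va_k,\bar\vq_k,0)$ by
\[
\bar q_{k,j}=\frac s{\sqrt J}(1+\ii\theta_j)^{K-k},\qquad\bar a_{k,j}=\ii\,\frac{\eta_j}{\theta_j}\,\bar q_{k,j}.
\]
By Lemma~\ref{lm:freq} and $\eta_j^2/\theta_j^2\le1+\rho^2/s^2$,
\begin{equation}\label{eq:ref}
\norm{\bar\vq_k}\le2s,\qquad\norm{\bar\vze_k}\le4\rho=R/2,\qquad\ip{\vn}{\bar\vq_k}=s\,\sigma(K-k).
\end{equation}
In particular, $\omega sT(\bar\vq_k/s)=-\ii\omega\bar\vq_k$. The choice of $\eta_j$ gives
\[
-\eta_j\bar q_{k,j}=\ii\theta_j\bar a_{k,j},\qquad\eta_j\bar a_{k,j}-\ii\omega\bar q_{k,j}=\ii\theta_j\bar q_{k,j}.
\]
So $\bar\cM$ multiplies the $j$th pair of coordinates of $\bar\vze_k$ by $\ii\theta_j$. Therefore
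\[
\bar\vze_k+\bar\cM(\bar\vze_k)=\bar\vze_{k-1}\quad(1\le k\le K),\qquad\norm{\bar\cM(\bar\vze_k)}\le8\theta\rho\quad(0\le k\le K).
\]
We start \eqref{eq:pp} at $\vze_0=\bar\vze_0$.

\smallskip\noindent\textbf{Step 3: the multiplier follows the reference orbit.}
Let $\ve_k=\vze_k-\bar\vze_k$. Monotonicity of $\bar\cM$, convexity of $E$, and $E\ge0$ give
\[
\tfrac12\norm{\ve_k}^2-\tfrac12\norm{\ve_{k-1}}^2\le\ip{\ve_k-\ve_{k-1}}{\ve_k}\le\ip{\nabla E(\vze_k)}{\bar\vze_k-\vze_k}\le E(\bar\vze_k).
\]
Here $U(\bar\vq_k)\le c_1(2s)^\xi=\delta^2\rho^2/K$. Also $B(\bar\vq_k,0)=\kappa\psi(\sigma(K-k))\le2\kappa$, and by Lemma~\ref{lm:freq} this term is nonzero for at most $33/\theta$ indices. Thus $\sum_{k=1}^KE(\bar\vze_k)\le67\delta^2\rho^2$, and
\begin{equation}\label{eq:track}
\norm{\vze_k-\bar\vze_k}\le12\delta\rho\qquad(0\le k\le K).
\end{equation}

\smallskip\noindent\textbf{Step 4: $\vq_k$ follows it on the smaller scale $s$.}
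Let $S(\vq)=\omega sT(\vq/s)+\nabla U(\vq)$, a monotone map. We claim that for large $K$,
\begin{equation}\label{eq:S}
\norm{S(\vq)+\ii\omega\vq}\le\frac{\omega s}{18}\quad(\norm{\vq}\le3s),\qquad\norm{S(\vq_k)+\ii\omega\bar\vq_k}\le\frac{\omega s}{18}\quad(1\le k\le K).
\end{equation}
For $\norm{\vq}\le3s$ we have $\norm{\nabla U(\vq)}\le c_1(3s)^{\xi-1}\lesssim1/(Ks)$. This is $o(\omega s)$, because $\omega s=\theta\rho^2/s$ and $K\theta\to\infty$. The first bound follows.

For the second, subtract the $\vq$-components of the two recursions:
\[
S(\vq_k)+\ii\omega\bar\vq_k=-\mH(\va_k-\bar\va_k)-\nabla_\vq B(\vq_k,w_k)-\Delta\vq_k+\Delta\bar\vq_k .
\]
The first term on the right has norm at most $24\delta\omega s$, by \eqref{eq:H} and \eqref{eq:track}. The second has norm at most $\kappa/s=\delta^2\omega s$. For the third, monotonicity and \eqref{eq:pp} give $\ip{\cM(\vze_{k-1})-\cM(\vze_k)}{\cM(\vze_k)}\ge0$, so $\norm{\Delta\vze_k}=\norm{\cM(\vze_k)}\le\norm{\cM(\vze_0)}$. Since $\sigma(K)\le1/4$, the gradient of $B$ vanishes at the starting point. Hence
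\[
\norm{\Delta\vq_k}+\norm{\Delta\bar\vq_k}\le16\theta\rho+\norm{\nabla U(\bar\vq_0)}=o(\omega s),
\]
where we used $\theta\rho/(\omega s)=s/\rho\to0$. As $24\delta+\delta^2<1/18$, this proves \eqref{eq:S}.

Now write $\vq_k-\bar\vq_k=ts\vb$ with $t\ge0$ and $\norm{\vb}=1$. Let $\vq'=\bar\vq_k+\ii s\vb$, so that $\norm{\vq'}\le3s$. By \eqref{eq:S}, the vector $S(\vq_k)-S(\vq')$ is within $\omega s/9$ of $-\omega s\vb$. Since $\vq_k-\vq'=s(t\vb-\ii\vb)$, monotonicity gives
\[
0\le\ip{S(\vq_k)-S(\vq')}{\vq_k-\vq'}\le\omega s^2\Big(-t+\frac{t+1}9\Big).
\]
Thus $t\le1/8$, that is,
\begin{equation}\label{eq:q}
\norm{\vq_k-\bar\vq_k}\le s/8\qquad(1\le k\le K).
\end{equation}

\smallskip\noindent\textbf{Step 5: the final excursion.}
Let $\tau_k=\re w_k$. By \eqref{eq:pp},
\[
\tau_k+c_1|\tau_k|^{\xi-2}\tau_k=\tau_{k-1}+\frac\kappa\varepsilon\,\psi'\Big(\frac{\ip{\vn}{\vq_k}}s-\frac{\tau_k}\varepsilon\Big),\qquad\tau_0=0 .
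\]
Since $\psi'\ge0$, all $\tau_k$ are nonnegative. Consider the indices with $0\le K-k\le1/(10\theta)$. For these, \eqref{eq:ref}, \eqref{eq:q} and Lemma~\ref{lm:freq} give $\ip{\vn}{\vq_k}/s\ge5/8$. If $\tau_k\le\varepsilon/8$, then the argument of $\psi'$ is at least $1/2$, so $\psi'=1$. In that case also $c_1\tau_k^{\xi-1}\le c_1\varepsilon^{\xi-1}/8=\kappa/(8\varepsilon)$. So, whether or not $\tau_k\le\varepsilon/8$,
\[
\tau_k\ge\min\Big\{\frac\varepsilon8,\ \tau_{k-1}+\frac\kappa{2\varepsilon}\Big\}.
\]
There are at least $1/(10\theta)$ such indices. Hence $\tau_K\ge\min\{\varepsilon/8,\ \delta^2\rho^2/(20\varepsilon)\}$, and the minimum equals $\varepsilon/8$ for large $K$. Therefore $|w_K|\ge\varepsilon/8\gtrsim K^{-\alpha/\xi}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}: the upper bound}\label{app:upper}

We use the notation of App.~\ref{app:basic}. For an integer $N\ge2$, define the weights
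\begin{equation}\label{eq:tent}
\chi_k\triangleq\max\{0,\ 1-|k-2N|/N\}.
\end{equation}
They vanish unless $N<k<3N$, sum to $N$, and satisfy $|\chi_k-\chi_j|\le|k-j|/N$.

\begin{lm}[residual rate]\label{lm:res}
For all $K\ge2$, we have $r_K\lesssim K^{-\alpha}$.
\end{lm}

\begin{proof}
For $\gamma\le1/2$ this is Lemma~\ref{lm:basic}(c). So let $1/2<\gamma\le1$, which forces $\nu>0$. Put $\varrho_N=r_N+1/N$, and let $N$ be large enough that $\varrho_N\le1$. We bound $\varrho_{4N}$ in terms of $\varrho\triangleq\varrho_N$. Let $\tilde\vx_k=\chi_k\vx_{k+1}$ for $N<k<3N$, let $\tilde\vx_k=\vo$ otherwise, and define
\[
I_\ell\triangleq\frac1\ell\sum_k\ip{\tilde\vx_k}{F_{k+\ell}-F_k},\qquad t\triangleq(\varrho^2/N)^{1/\xi}.
\]

\smallskip\noindent\textbf{Step 1: a descent inequality.}
Let $\Phi_k=\ip{\vv_k}{\vy_k}-g(\vy_k)$. Then $0\le\Phi_k\le\ip{\vv_k}{\vy_k}$, so $\sum_k\Phi_k\le R^2/2$. The subgradient inequality at $\vy_k$ gives $\Phi_{k+1}-\Phi_k\le\ip{\vy_{k+1}}{\Delta\vv_{k+1}}$. Substituting \eqref{eq:opt}, we obtain
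\[
\norm{\Delta\vv_{k+1}}^2\le\Phi_k-\Phi_{k+1}-\ip{\vx_{k+1}}{F_{k+1}-F_k}-\ip{\vx_{k+1}}{\Delta\vy_{k+1}-\Delta\vy_k}.
\]
Multiplying by $\chi_k$ and summing by parts gives
\begin{equation}\label{eq:descent}
\sum_k\chi_k\norm{\Delta\vv_{k+1}}^2\le\frac{R^2}{2N}-I_1+\sum_k\ip{\tilde\vx_k-\tilde\vx_{k-1}}{\Delta\vy_k}.
\end{equation}

\smallskip\noindent\textbf{Step 2: regularity of the trajectory.}
Let $1\le\ell\le N$. For $k>N$ we have
\[
\tilde\vx_k-\tilde\vx_{k-\ell}=\chi_{k-\ell}(\vx_{k+1}-\vx_{k+1-\ell})+(\chi_k-\chi_{k-\ell})\vx_{k+1},
\]
and the left side vanishes unless $N<k<4N$. Lemma~\ref{lm:basic}(a,c) and $\ell/N\le(\ell/N)^{2/\xi}$ give
\begin{equation}\label{eq:reg}
\Big(\sum_{k>N}\norm{\vx_{k+\ell}-\vx_k}^\xi\Big)^{1/\xi}+\Big(\sum_k\norm{\tilde\vx_k-\tilde\vx_{k-\ell}}^\xi\Big)^{1/\xi}\lesssim(\ell r_N)^{2/\xi}+\frac\ell N\lesssim(\ell\varrho)^{2/\xi}.
\end{equation}
Take $\ell=1$, apply H\"older's inequality, and use $\norm{\Delta\vy_k}\le\varrho$ for $k\ge N$. This yields
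\begin{equation}\label{eq:small}
\Big|\sum_k\ip{\tilde\vx_k-\tilde\vx_{k-1}}{\Delta\vy_k}\Big|\lesssim N\varrho t,\qquad\sum_k\chi_k\norm{\Delta\vx_{k+2}}^2\lesssim Nt^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: a dyadic bound on $I_1$.}
Shifting the summation index gives the identity
\[
I_\ell-I_{2\ell}=\frac1{2\ell}\sum_k\ip{\tilde\vx_k-\tilde\vx_{k-\ell}}{F_{k+\ell}-F_k}.
\]
This sum has at most $3N$ nonzero terms, and $\norm{F_{k+\ell}-F_k}\le L\norm{\vx_{k+\ell}-\vx_k}^\nu$. H\"older's inequality with exponents $\xi$, $\xi/\nu$ and $1/(1-\gamma)$, together with \eqref{eq:reg}, gives
\[
|I_\ell-I_{2\ell}|\lesssim N^{1-\gamma}\varrho^{2\gamma}\ell^{2\gamma-1}\qquad(1\le\ell\le N).
\]
The same inequality applied to $I_\ell$ itself, with $\sum_k\norm{\vx_k}^\xi\lesssim1$, gives $|I_\ell|\lesssim N^{1-\gamma}/\ell$.

Let $\Lambda$ be the largest power of two with $\Lambda\le1/\varrho$; note that $1\le1/\varrho\le N$. We telescope over $\ell=1,2,4,\dots,\Lambda/2$. Because $2\gamma>1$, the geometric sum is dominated by its last term, and
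\begin{equation}\label{eq:young}
|I_1|\lesssim N^{1-\gamma}\big(\varrho^{2\gamma}\Lambda^{2\gamma-1}+\Lambda^{-1}\big)\lesssim N^{1-\gamma}\varrho .
\end{equation}

\smallskip\noindent\textbf{Step 4: the recursion.}
For $N<k<3N$, Lemma~\ref{lm:basic}(a,c) and \eqref{eq:opt} give
\[
r_{4N}\le r_{k+2}\le\norm{\Delta\vy_{k+2}+\Delta\vv_{k+2}}=\norm{\Delta\vx_{k+2}+\Delta\vv_{k+1}}.
\]
Square this and average it with the weights $\chi_k/N$. By \eqref{eq:descent}, \eqref{eq:small}, \eqref{eq:young} and $N^{-2}\le N^{-\gamma}\varrho$, we get
\[
\varrho_{4N}^2\lesssim N^{-\gamma}\varrho+\varrho t+t^2 .
\]
Put $Q_N=N^\gamma\varrho_N$ and $b=(2\gamma-\nu)/\xi$. Then $b>0$ and $N^\gamma t=N^{-b}Q_N^{2/\xi}\le N^{-b}(1+Q_N)$. Hence
\[
Q_{4N}^2\le C\big(Q_N+N^{-b}(1+Q_N)^2\big).
\]
So there are constants $N_0$ and $C'$ such that $\varrho_{N_0}\le1$ and $Q_{4N}^2\le\frac12Q_N^2+C'$ for all $N\ge N_0$. Since $Q_{N_0}\le N_0$, we obtain $Q_N^2\le\max\{N_0^2,2C'\}$ for all $N=4^iN_0$. The lemma follows because $r_k$ is nonincreasing and $r_2\le R$.
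\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lm:basic}(b) with $\ell=1$ gives $c\norm{\vx_K-\vx^\mu}^\xi\le Rr_K$. Lemma~\ref{lm:res} and \eqref{eq:path} now prove part~1.

For part~2, first $\norm{\vx_K-\vy_K}=\norm{\Delta\vv_K}\le r_K$. Next, $F(\vx_K)+\vl_K+\Delta\vy_K\in\cW^\perp$. So for every $\vx\in\cC$, by \eqref{eq:barrier},
\begin{align*}
\ip{F(\vx_K)}{\vx_K-\vx}&=\ip{\vl_K}{\vx-\vy_K}-\ip{\vl_K}{\vx_K-\vy_K}-\ip{\Delta\vy_K}{\vx_K-\vx}\\
&\le m\mu+(\norm{\vl^\mu}+R)\,r_K+(D+2R)\,r_K .
\end{align*}
Lemma~\ref{lm:res} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}: gradient fields}\label{app:grad}

\begin{proof}[Proof of part 1]
We keep the notation of App.~\ref{app:basic}. The function $\tilde f(\vx)=f(\vx)-f(\vo)-\ip{F(\vo)}{\vx}$ is convex and nonnegative on $\cW$. By \eqref{eq:opt}, $\vu_k$ is a subgradient at $\vx_k$ of its restriction to $\cW$. In this proof, let
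\[
\Phi_k\triangleq\ip{\vu_k}{\vx_k}-\tilde f(\vx_k)+\ip{\vv_k}{\vy_k}-g(\vy_k).
\]
As before, $\Phi_k\ge0$ and $\sum_k\Phi_k\le R^2/2$. For $j,k\ge1$, the subgradient inequalities at step $j$ give
\begin{align*}
\Phi_k-\Phi_j&\le\ip{\vx_k}{\vu_k-\vu_j}+\ip{\vy_k}{\vv_k-\vv_j}\\
&=\ip{\vx_k}{\vu_k+\vv_j}+\ip{\vy_k}{\vv_k-\vv_j}+\ip{\vx_k}{\Delta\vy_j}.
\end{align*}
Apply \eqref{eq:id} to the sequence $k\mapsto(\vy_k,\vv_k-\vv_j)$ and sum over $k=j+1,\dots,j+\ell$. With $X_j\triangleq\sum_{i=1}^\ell\vx_{j+i}$, we obtain
\[
\tfrac12\norm{\vy_{j+\ell}}^2+\tfrac12\norm{\vv_{j+\ell}-\vv_j}^2\le\tfrac12\norm{\vy_j}^2+\sum_{i=1}^\ell(\Phi_j-\Phi_{j+i})+\ip{X_j}{\Delta\vy_j}.
\]
Consequently,
\begin{equation}\label{eq:lag}
\tfrac14\norm{\vz_{j+\ell}-\vz_j}^2\le\norm{\vy_j}^2+\sum_{i=1}^\ell(\Phi_j-\Phi_{j+i})+\ip{X_j}{\Delta\vy_j}.
\end{equation}

Since $\norm{\vx_K}\le2R$, we may assume $K\ge6$. Let $N=\lfloor K/3\rfloor$ and $1\le\ell\le N$. By $\norm{\vy_k}\le\norm{\vx_k}+r_k$, Lemma~\ref{lm:basic}(a) and H\"older's inequality,
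\[
\Sigma\triangleq\sum_{k=N}^{4N}\big(\norm{\vx_k}^2+\norm{\vy_k}^2\big)\lesssim N^{1-2/\xi}.
\]
Multiply \eqref{eq:lag} by the weights $\chi_j$ from \eqref{eq:tent} and sum over $j$. The first term on the right contributes at most $\Sigma$. The second contributes
\[
\sum_k\Phi_k\sum_{i=1}^\ell(\chi_k-\chi_{k-i})\le\frac{\ell^2R^2}{2N}.
\]
After summation by parts, the third contributes
\[
\sum_{j=N}^{3N-1}\ip{(\chi_j-\chi_{j+1})X_j+\chi_{j+1}(\vx_{j+1}-\vx_{j+\ell+1})}{\vy_j}\le\Big(\frac\ell N+2\Big)\Sigma\le3\Sigma,
\]
by the Cauchy--Schwarz inequality. By Lemma~\ref{lm:basic}(c), the weighted sum of the left sides is at least $\frac N4\norm{\vz_{K+\ell}-\vz_K}^2$. Therefore
\begin{equation}\label{eq:drift}
\norm{\vz_{K+\ell}-\vz_K}\lesssim N^{-1/\xi}+\ell/N\qquad(1\le\ell\le N).
\end{equation}

Let $\Lambda=\lceil N^{1-1/\xi}\rceil\le N$. For $\ell\le\Lambda$, the right side of \eqref{eq:drift} is $\lesssim N^{-1/\xi}$. Lemma~\ref{lm:basic}(b) then gives $\sum_{\ell=1}^\Lambda\norm{\vx_{K+\ell}}^\xi\lesssim N^{-1/\xi}$. So some $\ell\in[\Lambda]$ has $\norm{\vx_{K+\ell}}^\xi\lesssim1/N$. For this $\ell$,
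\[
\norm{\vx_K}\le\norm{\vx_{K+\ell}}+\norm{\vy_{K+\ell}-\vy_K}+2r_K\lesssim N^{-1/\xi},
\]
because $r_K\lesssim K^{-1/2}$ and $\xi\ge2$. Adding \eqref{eq:path} proves the claim. The H\"older condition was not used.
\end{proof}

\begin{proof}[Proof of part 2]
Apply Lemma~\ref{lm:embed} with $J=1$ and $A=0$. Then $F$ is the gradient of $V(\re\vx)+V(\im\vx)$, with $V$ as in App.~\ref{app:lower}. Put $\rho=R/8$, define $s$ by $c_1s^\xi K=\rho^2/2$, and let $\eta_1=\eta=\rho/(2Ks)$. Then $\eta\rho=c_1s^{\xi-1}$. For large $K$ we have $\eta\le1$, and $\vze_0=(-\rho,s,0)$ has norm at most $R/2$.

The recursion \eqref{eq:pp} stays real, has $w_k=0$, and reads
\[
a_k=a_{k-1}+\eta q_k,\qquad q_k+c_1|q_k|^{\xi-2}q_k=q_{k-1}-\eta a_k .
\]
We show by induction that $s/2\le q_k\le s$ and $-\rho\le a_k\le-\rho+k\eta s$ for $0\le k\le K$. Assume this for $k-1$. Then
\[
(1+\eta^2)q_k+c_1|q_k|^{\xi-2}q_k=q_{k-1}-\eta a_{k-1}\le s+c_1s^{\xi-1},
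\]
so $q_k\le s$ and $a_k\le-\rho+k\eta s\le-\rho/2$. In turn,
\[
q_k+c_1|q_k|^{\xi-2}q_k\ge s/2+c_1s^{\xi-1}/2\ge s/2+c_1(s/2)^{\xi-1},
\]
so $q_k\ge s/2$ and $a_k\ge a_{k-1}\ge-\rho$. This completes the induction.

For $\mu=0$, every convex combination of $\vx_1,\dots,\vx_K$ thus has $q$-coordinate at least $s/2\gtrsim K^{-1/\xi}$. Part~3 of Lemma~\ref{lm:embed} extends the bound to small weights.
\end{proof}

The last operator also belongs to the zero-sum game with payoff $V(\re\vx)-V(\im\vx)$. When $(\xi,\nu)=(2,1)$ we have $\alpha=1$, and by Lemma~\ref{lm:embed} this instance has distance $\gtrsim K^{-1/2}$ and gap $\gtrsim K^{-1}$. This proves the remaining case of Theorem~\ref{thm:lower}.

\end{document}
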